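# Nearly Optimal Iteration Bounds for Blurring Mean Shift at Every Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Blurring mean shift (BMS) clusters $n$ points by repeatedly replacing each point with the average of those within one bandwidth of it. A recent example makes it run for $\Omega(n^3)$ iterations, but the data in that example must extend over $\Omega(n)$ bandwidths. When the data extend over a fixed number $\Lambda$ of bandwidths, as is usual in clustering, the known bounds in dimension two and higher are $\Omega(n)$ and $O(n^4)$.

We prove that the worst case over all dimensions is $\Theta(n^2)$ for every fixed $\Lambda\ge4$, and that it is polynomially smaller on the line. For general $\Lambda\le n$, we use a periodic lattice to force $\Omega(n^{2-\varepsilon}\Lambda)$ iterations in dimension $O(1/\varepsilon)$. A dimension-free upper bound of $O(n^2\Lambda)$ nearly matches this whenever few isolated clusters are waiting to be reached again. A one-line modification of BMS attains that upper bound on every input.

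## 1 Introduction

**1.1 Motivation.** BMS is a classical nonparametric clustering method [3, 4, 5, 13]. With the flat kernel it coincides with the Hegselmann–Krause dynamics [6], and it stops after finitely many iterations. This paper studies how the number of iterations depends on the sample size, the bandwidth and the dimension.

**Neighbor graph and spread.** Two points are *neighbors* if they are at most one bandwidth apart. Each iteration averages over the neighbor graph and then recomputes that graph. The *spread* $\Lambda$ is the diameter of the data divided by the bandwidth. For bounded features and a fixed bandwidth, $\Lambda$ stays constant as $n$ grows.

**What is known about the worst case.** On the line, BMS stops within $O(n^3)$ iterations [1, 9], and the argument of [1] also gives $O(n^2\Lambda)$. In higher dimensions the best bound is $O(n^4)$ [8]. Kurz [7] gave an $\Omega(n)$ example with constant spread, and Wedin and Hegarty [12] gave an $\Omega(n^2)$ example with spread $\Theta(n)$.

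A recent paper [14] reaches $\Omega(n^3)$ on the line and conjectures that this order is tight in higher dimensions. By the bound $O(n^2\Lambda)$, its example must have spread $\Omega(n)$. The following question is therefore left open:

*How many iterations can BMS take for a general spread $\Lambda$, and in particular at a fixed bandwidth?*

**Challenges.** The slow examples in [7, 12] drag a cluster of $m$ points by a single edge, at speed about $m^{-2}$. The edge plays this role only while its length is within $O(1/m)$ of the bandwidth. When the spread is small, the motion of the cluster ruins this condition after about $m$ iterations. We need a graph that contracts while all such edges keep their length.

Upper bounds face a different difficulty. The usual energy has range $n^2$ and may change by only about $n^{-2}$ per iteration [8].

**1.2 Main results.**

- We realize a subdivided diamond lattice as a neighbor graph in which the critical edge lengths are stationary to any prescribed order. This gives the lower bound $\Omega(n^{2-\varepsilon}\Lambda)$ for every spread from a constant up to $n$.
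- We determine the complexity at a fixed bandwidth. For every fixed $\Lambda\ge4$, the worst case over all dimensions is $\Theta(n^2)$. On the line it is $O(n^{2-\gamma})$ with $\gamma=\gamma(\Lambda)>0$.
- We prove the dimension-free bound $O(n^2(\Lambda+\min\{\nu,\Lambda\}^2))$. Here $\nu$ is the largest number of clusters that are isolated at the same time and acquire a neighbor later. Releasing isolated clusters gives an algorithm, R-BMS, that always stops within $O(n^2\Lambda)$ iterations.

**Table 1.** Iteration bounds for $1\le\Lambda\le n$. LB and UB stand for lower and upper bounds, and $R$ is any positive integer.

| | Reference | Dimension | Spread | Iterations |
|---|---|---|---|---|
| LB | [7] | $1$ | constant | $\Omega(n)$ |
| | [14] | $1$ | $\Theta(n)$ | $\Omega(n^3)$ |
| | **Theorem 2** | $4R+4$ | $\Lambda\ge C_R$ | $\Omega(n^{2-1/R}\Lambda)$ |
| | **Theorem 3** | $n$ | $4$ | $\Omega(n^2)$ |
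| UB | [1] | $1$ | any | $O(n^2\Lambda)$ |
| | [8] | any | any | $O(n^4)$ |
| | **Theorem 4**, BMS | any | any | $O(n^2(\Lambda+\min\{\nu,\Lambda\}^2))$ |
| | **Theorem 4**, R-BMS | any | any | $O(n^2\Lambda)$ |
| | **Theorem 5** | $1$ | constant | $O(n^{2-\gamma})$ |

**1.3 Other related works.**

**Energy arguments.** BMS increases a kernel objective [4, 10, 13]. Martinsson [8] related the sum of squared edge lengths to the graph diameter, and we use this observation. Our potential weights the kernel objective by location, in the manner of localized energy inequalities for geometric flows [2].

**Hard instances.** The device of attaching a heavy cluster through a nearby light point, which we call a hook, comes from [7, 12]. Diamond lattices in general dimension are standard [11].

## 2 Problem setup

**Algorithm.** Scale the bandwidth to $1$. For $x_1,\dots,x_n\in\mathbb R^d$, write $i\sim j$ if $|x_i-x_j|\le1$ in the Euclidean norm. In particular, $i\sim i$. Let $d_i$ be the number of neighbors of $i$. BMS iterates
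$$x_i(t+1)=\frac1{d_i(t)}\sum_{j\sim i}x_j(t).$$
It *stops* at the first time $T$ at which any two points either coincide or are more than $1$ apart.

**Sites.** A *site* is a maximal set of coinciding points, and its *mass* is its cardinality. Sites never split. Two sites with the same neighbors merge at the next iteration.

A site is *isolated* if it has no neighbor outside itself. It is *dormant* if it is isolated now but not at some later time. We write $\nu$ for the largest number of simultaneously dormant sites in a run. On the line $\nu=0$, because a gap longer than $1$ never closes.

**Complexity metric.** For $\Lambda\ge1$, let $T_d(n,\Lambda)$ be the largest stopping time of at most $n$ points in $\mathbb R^d$ with diameter at most $\Lambda$.

## 3 Diamond-lattice graph

Fix an integer $R\ge1$, and put
$$k=2R+2,\qquad \rho=\frac{3(\sqrt{k+1}-1)}k .$$
For $\alpha\in\{1,\dots,k\}$, let $(a_\alpha,b_\alpha)$ be $(1,2)$ if $\alpha$ is odd and $(2,1)$ if $\alpha$ is even.

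**Definition 1 (Skeleton).** For each $z\in\mathbb Z_N^k$, the skeleton has two *hubs* $p_z,q_z$ and $k$ *anchors* $y_{z,\alpha}$. It has the following *links*:

- a *spring* $p_zq_z$ of nominal length $\rho$;
- *rods* $p_zy_{z,\alpha}$ and $y_{z,\alpha}q_{z+e_\alpha}$ of nominal lengths $a_\alpha$ and $b_\alpha$.

Given positions $X$, a link $vw$ of nominal length $r$ exerts the *tension* $(X_w-X_v)/r$ on $v$. In the *skeleton flow*, the tensions on each hub sum to zero. The anchor $y_{z,\alpha}$ moves with velocity $\alpha^{-2}$ times the sum of its two tensions.

**Lemma 1.** For large $N$, the skeleton flow has a solution in $\mathbb R^{2k}$ along which every rod tension has norm $1+O(\tau^R)$ at time $\tau$. At $\tau=0$, links intersect only at common ends, where they form angles greater than $\pi/2$.

Thus the springs shorten while the rods keep their lengths to high order. We now turn the skeleton into data.

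**Definition 2 (Diamond-lattice graph).** To obtain $\mathcal D_{\ell,m}$, replace each link of nominal length $r$ by a path with $\lceil r\ell\rceil$ edges. Give $y_{z,\alpha}$ mass $\alpha m$. Its two neighbors, called *hooks*, have mass $3$ and are joined by an additional edge. Every other site has mass $4$.

**Theorem 1.** For every $R$ there are constants $N,\ell_0,c,C>0$ with the following property. For all integers $\ell_0\le\ell\le m$, some data set in $\mathbb R^{4R+4}$ satisfies:

1. it has at most $Cm$ points and diameter at most $C\ell$;
2. its neighbor graph under BMS is $\mathcal D_{\ell,m}$ at all times $t\le c\,\ell m^{2-1/R}$.

The proofs are in Appendix B.

## 4 Lower bounds with general spread

Taking $m=\lfloor n/C\rfloor$ and $\ell=\lfloor\Lambda/C\rfloor$ in Theorem 1 gives the first lower bound.

**Theorem 2.** For every integer $R\ge1$ there are $c_R,C_R>0$ such that, for all $C_R\le\Lambda\le n$,
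$$T_{4R+4}(n,\Lambda)\ge c_R\,n^{2-1/R}\Lambda .$$
The neighbor graph stays connected during these iterations.

**Remark 1 (Comparison with existing bounds).** The examples in [7, 14] give $\Omega(n+\Lambda^3)$. For suitable $R$, Theorem 2 improves on this polynomially whenever $C_R\le\Lambda\le n^{1-\Omega(1)}$.

At constant spread, the loss $n^{1/R}$ disappears if the dimension may grow. The proof is in Appendix C.

**Theorem 3.** $T_n(n,4)=\Omega(n^2)$.

## 5 Upper bounds and BMS with release

We analyze BMS together with the following variant. All proofs are in Appendix D.

> **Algorithm 1 (R-BMS).** While points remain:
>
> 1. Output each isolated site as a cluster and delete it.
> 2. Apply one BMS iteration to the remaining points.

The two algorithms return the same clusters whenever $\nu=0$.

**Theorem 4.** There is an absolute constant $C$ such that, in every dimension, BMS stops within
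$$Cn^2\big(\min\{\Lambda,n\}+\min\{\nu,\Lambda\}^2\big)$$
iterations. R-BMS stops within $Cn^2\min\{\Lambda,n\}$ iterations.

**Remark 2 (Optimality).** Theorems 3 and 4 give $\sup_dT_d(n,\Lambda)=\Theta(n^2)$ for every fixed $\Lambda\ge4$. Theorem 2 also applies to R-BMS, because its graph is connected. Hence the bound for R-BMS is optimal up to the factor $n^{1/R}$ throughout $C_R\le\Lambda\le n$.

**Remark 3 (The cubic conjecture).** Theorem 4 proves the $O(n^3)$ bound conjectured in [14] for every run with $\min\{\nu,\Lambda\}=O(\sqrt n)$. This includes every run whose graph never has more than $\sqrt n$ components.

At a fixed bandwidth, the line is not the worst case.

**Theorem 5.** For every $\Lambda\ge1$ there are $\gamma,C>0$, depending only on $\Lambda$, such that $T_1(n,\Lambda)\le Cn^{2-\gamma}$.

## 6 Conclusion

At a fixed bandwidth, the worst-case iteration count of BMS is quadratic over all dimensions and subquadratic on the line. For general spread, $n^2\Lambda$ is the correct order for R-BMS up to an arbitrarily small power of $n$.

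We do not determine the exact exponent in any given fixed dimension. For unmodified BMS, a gap of at most $\Lambda n^{\varepsilon}$ remains when many sites are dormant, so the conjecture of [14] is not decided in full.

## References

[1] A. Bhattacharyya, M. Braverman, B. Chazelle, H. L. Nguyen. On the convergence of the Hegselmann–Krause system. ITCS, 2013.

[2] K. Brakke. *The Motion of a Surface by Its Mean Curvature*. Princeton University Press, 1978.

[3] M. Á. Carreira-Perpiñán. Fast nonparametric clustering with Gaussian blurring mean-shift. ICML, 2006.

[4] Y. Cheng. Mean shift, mode seeking, and clustering. *IEEE TPAMI*, 1995.

[5] K. Fukunaga, L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inf. Theory*, 1975.

[6] R. Hegselmann, U. Krause. Opinion dynamics and bounded confidence: models, analysis and simulation. *JASSS*, 2002.

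[7] S. Kurz. How long does it take to consensus in the Hegselmann–Krause model? arXiv:1405.5757.

[8] A. Martinsson. An improved energy argument for the Hegselmann–Krause model. arXiv:1501.02183.

[9] S. Mohajer, B. Touri. On convergence rate of scalar Hegselmann–Krause dynamics. arXiv:1211.4189.

[10] M. Roozbehani, A. Megretski, E. Frazzoli. Lyapunov analysis of quadratically symmetric neighborhood consensus algorithms. CDC, 2008.

[11] T. Sunada. *Topological Crystallography*. Springer, 2013.

[12] E. Wedin, P. Hegarty. A quadratic lower bound for the convergence rate in the one-dimensional Hegselmann–Krause bounded confidence dynamics. *Discrete Comput. Geom.*, 2015.

[13] R. Yamasaki, T. Tanaka. Convergence analysis of blurring mean shift. arXiv:2402.15146.

[14] A Hegselmann–Krause chain with cubic freezing time. arXiv:2612.23998, 2026.

## A Preliminary

**Notation.** A prime denotes the value after one iteration. Put
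$$v_i=x_i'-x_i,\qquad e_{ij}=x_j-x_i,\qquad r_{ij}=|e_{ij}|,\qquad s_{ij}=v_i+v_j .$$
The sum $\sum_\sim$ runs over ordered pairs of current neighbors, including $i=j$. Define
$$E=\sum_\sim r_{ij}^2,\qquad V=\sum_\sim|x_j-x_i'|^2,\qquad Q=\sum_\sim|s_{ij}|^2,\qquad \mathcal K=\sum_{i,j}(1-r_{ij}^2)_+ .$$

**Weighted energy identity.** For any real numbers $\psi_i$,
$$\sum_\sim\psi_i(r_{ij}^2-r_{ij}'^2)=\sum_\sim\psi_i|s_{ij}|^2+\sum_\sim(\psi_j-\psi_i)\langle e_{ij}',s_{ij}\rangle.\tag{1}$$
To prove this, square the equality $e_{ij}-2v_i=e_{ij}'-s_{ij}$ to get
$$r_{ij}^2-r_{ij}'^2=4\langle e_{ij}-v_i,v_i\rangle+|s_{ij}|^2-2\langle e_{ij}',s_{ij}\rangle .$$
The first term vanishes when summed over $j\sim i$. The last term is antisymmetric in $i,j$, which gives (1).

With $\psi\equiv1$ we obtain the known facts
$$\sum_\sim r_{ij}'^2=E-Q,\qquad \mathcal K'\ge\mathcal K+Q.\tag{2}$$

**Stability of regular solutions.** Suppose a polynomial map of degree at most two has value $w$ and surjective derivative at $y$. Then every such map with nearby coefficients attains every value near $w$ at a point near $y$, again with surjective derivative. This is the implicit function theorem.

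## B Diamond-lattice graph

### B.1 Proof of Lemma 1

**(Step 1: the flat lattice.)** Let $u_0,\dots,u_k\in\mathbb R^k$ be unit vectors with sum zero and pairwise inner products $-1/k$. Put $t_\alpha=3u_\alpha-\rho u_0$. These vectors have a common length $L$. They are orthogonal because $k\rho^2+6\rho=9$.

Place
$$p_0=0,\qquad q_0=\rho u_0,\qquad y_{0,\alpha}=a_\alpha u_\alpha,$$
and extend periodically, translating by $t_\alpha$ when $z$ increases by $e_\alpha$. All tensions have norm $1$, and they balance at every vertex. Incident links form angles greater than $\pi/2$.

This drawing is an embedding. In the basis $(t_\alpha)$ with origin $q_0$, we have $q_z=z$ and $p_z=z+\kappa\mathbf 1$, where $\kappa=\rho/(3+k\rho)$. An interior point of the segment from $p_z$ to $q_{z+e_\alpha}$ has the form $z+(1-s)\kappa\mathbf 1+se_\alpha$. Its integer and fractional parts determine $z$, $\alpha$ and $s$. Points of springs are distinguished from these by having equal fractional parts in all coordinates.

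**(Step 2: bending.)** Use the directions $t_\alpha$ as coordinate axes of $\mathbb R^k\subset\mathbb C^k$. Let $\Gamma_\alpha$ act on the $\alpha$-th coordinate by
$$\zeta\mapsto e^{\mathrm i\theta}\zeta+L\,\frac{e^{\mathrm i\theta}-1}{\mathrm i\theta}.$$
At $\theta=0$ this is the translation by $t_\alpha$. At $\theta=2\pi/N$ the maps $\Gamma_\alpha$ are commuting rotations of order $N$.

Call positions *equivariant* if increasing $z$ by $e_\alpha$ applies $\Gamma_\alpha$. For such positions, the flow reduces to equations for the cell $z=0$:
$$\frac{q-p}\rho+\sum_\alpha\frac{y_\alpha-p}{a_\alpha}=0,\qquad \frac{p-q}\rho+\sum_\alpha\frac{\Gamma_\alpha^{-1}y_\alpha-q}{b_\alpha}=0,\tag{3}$$
$$\alpha^2\dot y_\alpha=\chi_\alpha-\varphi_\alpha,\qquad \varphi_\alpha=\frac{y_\alpha-p}{a_\alpha},\qquad \chi_\alpha=\frac{\Gamma_\alpha q-y_\alpha}{b_\alpha}.\tag{4}$$
Equations (3) determine $p$ and $q$ as affine functions of $y$.

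Let $\Psi_\theta$ map $y(0)$ to the derivatives of orders $0,\dots,R-1$, at time zero, of the $2k$ functions $|\varphi_\alpha|^2$ and $|\chi_\alpha|^2$. It is a polynomial map of degree at most two, and its coefficients are continuous in $\theta$.

**(Step 3: surjectivity.)** We show that the derivative of $\Psi_0$ at the flat lattice is surjective. The first variations of $|\varphi_\alpha|^2$ and $|\chi_\alpha|^2$ depend only on the inner products of the perturbation with $u_\alpha$. Since $u_1,\dots,u_k$ are linearly independent, these inner products can be chosen separately for each $\alpha$. They solve the scalar version of (3)–(4), with every $\Gamma_\beta$ replaced by the identity.

Fix $\alpha$ and polynomials $f,g$. We need a scalar solution with $\varphi_\alpha=f+O(\tau^R)$ and $\chi_\alpha=g+O(\tau^R)$. Define
$$y_\alpha(\tau)=\alpha^{-2}\int_0^\tau(g-f),\qquad p=y_\alpha-a_\alpha f,\qquad q=y_\alpha+b_\alpha g .$$
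For $\beta\ne\alpha$, equation (4) then determines $y_\beta$ up to a term $c_\beta e^{-3\tau/(2\beta^2)}$. The residual of (3) is a fixed smooth function plus
$$\sum_{\beta\ne\alpha}c_\beta\,e^{-3\tau/(2\beta^2)}\,(1/a_\beta,\,1/b_\beta).$$

Each of the independent vectors $(1,\frac12)$ and $(\frac12,1)$ occurs here with at least $R$ distinct exponents. Vandermonde matrices are invertible, so the $c_\beta$ can be chosen to make the residual $O(\tau^R)$. The exact solution with the same $y(0)$ differs from this approximate one by $O(\tau^R)$. This proves surjectivity.

**(Step 4: closing the lattice.)** Take $\theta=2\pi/N$ with $N$ large. By stability, there is $y^*$ near the flat lattice at which $\Psi_\theta$ has surjective derivative and all $2k$ functions equal $1+O(\tau^R)$.

The coordinatewise map $x\mapsto L(e^{\mathrm i\theta x/L}-1)/(\mathrm i\theta)$ turns the translations into the rotations $\Gamma_\alpha$. It shrinks distances on the flat torus by a factor of at most $\pi/2$. Hence cells that are far apart in $\mathbb Z_N^k$ remain disjoint.

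Any bounded block of cells converges to the flat lattice as $N\to\infty$. For large $N$, the drawing is therefore an embedding with angles greater than $\pi/2$, and all its tensions have norm in $(0.99,1.01)$. ∎

### B.2 Proof of Theorem 1

Fix $N$ and $y^*$ as above. Move the origin to the common fixed point of the $\Gamma_\alpha$, so that they become linear. Constants may now depend on $R$. The notation $o(1)$ refers to $\ell\to\infty$, uniformly in $m\ge\ell$.

Give the edge $uv$ of $\mathcal D_{\ell,m}$ conductance $c_{uv}=m_um_v$, the product of the masses. Let $\mathcal L$ be the resulting Laplacian. Let $D$ be diagonal with $D_u=m_u\sum_{v\sim u}m_v$, where the sum includes $v=u$. While this is the neighbor graph, BMS reads
$$x'=(I-D^{-1}\mathcal L)x .$$
Write the skeleton flow of the anchors as $\dot Y=-W_0Y$, and set $\eta=16/(\ell m^2)$.

**Lemma 2.** For large $\ell$ there are matrices $U$ and $W$, commuting with the action of $\mathbb Z_N^k$, such that
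$$(I-D^{-1}\mathcal L)U=U(I-\eta W),\qquad W=W_0+o(1).$$
The anchor rows of $U$ form the identity. If $x=\frac34\ell\,UY$ and $uv$ is an edge on a link, then $c_{uv}(x_v-x_u)/12$ equals the skeleton tension of that link up to $o(\|Y\|)$.

*Proof.* Let $H$ be harmonic extension from the anchors, and let $S=H^\top\mathcal LH$.

We first prove the tension statement for $H$. A link of nominal length $r$ has resistance $r\ell/16+O(1)$. For bounded anchor values, the maximum principle bounds the link currents by $O(1/\ell)$. The balance equations at the hooks then bound each hook-to-anchor voltage, and the current between two hooks, by $O(1/(\ell m))$. Thus the rescaled hub equations converge to those of the skeleton. This proves the statement for $H$, and it also gives
$$\ell S/16\to\operatorname{diag}(\alpha^2)W_0 .$$

Let $\mathcal G$ be the inverse of the non-anchor block of $\mathcal L$, padded with zeros. Its columns are the potentials of unit current flows into the anchors. Hence
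$$0\le\mathcal G_{uw}=O(\ell),\qquad c_{uv}|\mathcal G_{uw}-\mathcal G_{vw}|\le1.\tag{5}$$
Consider the equations
$$U=H+\eta\,\mathcal GDUW,\qquad W=(m^{-2}H^\top DU)^{-1}\,\ell S/16.\tag{6}$$
We seek $U$ with identity anchor rows and entries within $1$ of those of $H$.

The non-anchor entries of $D$ sum to $O(m)$, so $m^{-2}H^\top DU=\operatorname{diag}(\alpha^2)+O(1/m)$. Thus $W=W_0+o(1)$, and $W$ is Lipschitz in $U$ with a bounded constant. By (5), the term $\eta\mathcal GDUW$ has entrywise size and Lipschitz constant $O(\eta\ell m)=O(1/m)$.

The contraction principle gives a unique solution of (6). By uniqueness, it commutes with the group action. The second bound in (5) shows that replacing $H$ by $U$ changes tensions by $O(\|Y\|/m)$.

Finally, let $Z=\mathcal LU-\eta DUW$. The first equation in (6) makes $Z$ vanish off the anchors. Since $H^\top\mathcal LU=S$, the second gives $H^\top Z=0$. Hence $Z=0$. ∎

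**Choosing the initial data.** For equivariant $Y$, consider the linear trajectory
$$x(t)=\tfrac34\ell\,U(I-\eta W)^tY .$$
Extend it to real $\tau=\eta t$ using the matrix logarithm. Its generator in $\tau$ is $-W_0+o(1)$.

Call the edge from a hook to its neighbor of mass $4$ *critical*. Its conductance is $12$, so its edge vector approximates the rod tension. Consider the derivatives of orders $0,\dots,R-1$ of the $2k$ squared critical lengths in one cell. By Lemma 2, they form a polynomial map whose coefficients converge to those of $\Psi_\theta$.

By stability, we can choose $y(0)=y^*+o(1)$ so that each squared critical length equals $(1-\frac1{km})^2+O(\tau^R)$, with a uniform remainder for $\tau\le1$. Equivariance extends this to all cells. For a small constant $c'$, it follows that
$$1-\frac2{km}\le\text{every critical length}\le1\qquad\text{when }0\le\tau\le c'm^{-1/R}.\tag{7}$$

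**Checking the neighbor graph.** In this range $\tau=o(1)$, so all tensions are within $o(1)$ of those in the drawing of Lemma 1.

An edge between sites of mass $4$ has length in $(0.74,0.76)$. A hook lies at distance $(4+o(1))/(\alpha m)$ from its anchor, in the direction of its rod up to $o(1)$. Together with (7), this shows that every edge of $\mathcal D_{\ell,m}$ is present.

For the non-edges, first regard each anchor and its two hooks as one site. Each link is a nearly straight path with steps of length at least $0.74$. Incident links form angles greater than $\pi/2$, and disjoint links are $\Omega(\ell)$ apart. Non-adjacent sites are therefore at distance at least $0.74\sqrt2-o(1)>1$.

It remains to separate the outer end of a critical edge from the anchor and from the opposite hook. Projecting on that edge bounds both distances below by
$$1-\frac2{km}+\frac{4-o(1)}{\alpha m}>1 .$$

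By induction on $t$, the linear trajectory is the BMS trajectory for $t\le c'\ell m^{2-1/R}/16$. It has $O(m)$ points and diameter $O(\ell)$. ∎

## C Lower bound at constant spread: Proof of Theorem 3

Write a point as $(\text{first coordinate},\text{rest})$, and call the first coordinate line the *axis*. The data are symmetric under negating the first coordinate, so we describe only the right half.

**(Step 1: free motion.)** Place one point at the origin. On the axis, place a single point, the hook, at $h$ and an anchor of mass $M$ at $A$. Initially
$$M=m,\qquad A=1+\frac3{4m},\qquad h=\frac{m+1}{m+2}A .$$
While $h\le1<A$, with both within $O(1/m)$ of $1$, the updates are
$$A'=\frac{MA+h}{M+1},\qquad h'=\frac{MA+h}{M+2}.$$
Thus $A-h=1/M+O(m^{-2})$, and both positions decrease by $(1+o(1))M^{-2}$ per iteration.

**(Step 2: gadgets.)** Gadget $j$ uses two new orthonormal vectors $e_j,f_j$ perpendicular to the axis. It consists of two *triggers* and two *loads*, placed respectively at
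$$(\xi_j,\pm e_j)\qquad\text{and}\qquad\big(\xi_j+\tfrac12,\ \pm(\tfrac12e_j+\tfrac34f_j)\big).$$

We define $\xi_j$ inductively. Run the system with gadgets $1,\dots,j-1$ until they have been absorbed. Let $t_j$ be the next time at which $h$ is below $1-\frac3{4m}$ and below all its earlier values. Set $\xi_j=h(t_j)$.

Unused gadget points are pairwise more than $1$ apart. Before $t_j$, every moving point on the right has zero $e_j$-component and first coordinate greater than $\xi_j$. It therefore does not touch the triggers of gadget $j$. The positions in Step 3 show that its squared distance to the loads of gadget $j$ is at least $17/16-o(1)$. Hence adding gadget $j$ changes nothing before $t_j$.

**(Step 3: absorption.)** Let $A$ and $M$ denote the values at time $t_j$. The anchor and the hook stay on the axis by symmetry. Up to errors $O(m^{-2})$ in first coordinates, the next four iterations are as follows.

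1. The only other neighbor of each trigger is the hook, so the triggers move to $(\xi_j,\pm e_j/2)$. The anchor and hook keep their positions.
2. Each trigger now sees the anchor and its own load. It moves to within $O(1/m)$ of the axis, with first coordinate $A+\frac1{2M}$. The loads move to $(\xi_j+\frac14,\pm(\frac12e_j+\frac38f_j))$. The anchor and hook again keep their positions.
3. The anchor and the triggers have the same neighbors, including both loads. They merge at $A+\frac1{2M}$. The hook moves to $A-\frac1{2M}$. The loads move to within $O(1/m)$ of the axis, with first coordinate $A+\frac1{4M}$.
4. The loads merge with the anchor.

The net effect is to increase $M$ by $4$ and to move the anchor and hook outward by $\frac1{2M}+O(m^{-2})$. Free motion then resumes. It follows that
$$t_{j+1}-t_j\ge m/3,\qquad \xi_j-O(m^{-2})\le\xi_{j+1}<\xi_j .$$

**(Step 4: counting.)** Use $\lfloor cm\rfloor$ gadgets, where $c$ is a small absolute constant. Then $m\le M\le1.1m$ and $1-0.8/m\le\xi_j\le1-0.75/m$ throughout. These bounds preserve $h<1<A$ for large $m$, which closes the induction.

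The data consist of at most $4m$ points, in dimension at most $m$, within distance $7/4$ of the origin. The run lasts $\Omega(m^2)$ iterations. Take $m=\lfloor n/4\rfloor$. ∎

## D Upper bounds

### D.1 The sum of squared edge lengths

**Lemma 3.** In every dimension, $E\le65(V+Q)$.

*Proof.* We have $E=V+\sum_id_i|v_i|^2$, so it suffices to bound the last sum. Define
$$K_i=\{j\sim i:|x_j-x_i'|\le\tfrac14\},\qquad B_i=\{j:|x_j-x_i|\le\tfrac12\}.$$
Call the pair $(i,j)$ *tight* if $j\in K_i$ and $|K_i|\ge d_i/2$. By Markov's inequality, at most $32V$ ordered neighbor pairs are not tight.

Call $i$ *dense* if $|B_i|\ge d_i/4$. If $(i,j)$ and $(j,i)$ are both tight, then $K_j\subseteq B_i$ and $K_i\subseteq B_j$. In that case
$$|B_i|\ge d_j/2\ge|K_i|/2\ge d_i/4 ,$$
so $i$ is dense. The degrees of the non-dense points therefore sum to at most $64V$. Since $|v_i|\le1$, these points contribute at most $64V$.

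Now let $i$ be dense. Any $j,l\in B_i$ are neighbors, and $2v_i=s_{ij}+s_{il}-s_{jl}$. Squaring and averaging over $j,l$ gives
$$d_i|v_i|^2\le6\sum_{j\in B_i}|s_{ij}|^2+\frac{12}{d_i}\sum_{j,l\in B_i}|s_{jl}|^2 .$$
A fixed pair $(j,l)$ appears in the last sum only for $i\in B_j$, and each such $i$ has $d_i\ge|B_j|$. The dense points thus contribute at most $18Q$. ∎

**Lemma 4.** For both BMS and R-BMS, $\sum_tE(t)=O(n^2\Lambda^2)$, with an absolute constant.

*Proof.* Put the origin at an initial data point, so that $|x_i(t)|\le\Lambda$ at all times. Let $z_{ij}=x_i+x_j$ and
$$g_{ij}=|z_{ij}|^2+\tfrac12r_{ij}^2=2|x_i|^2+2|x_j|^2-\tfrac12r_{ij}^2\in[0,4\Lambda^2].$$
With $B=7000\Lambda^2$, define
$$\Phi=\sum_{i,j}(1-r_{ij}^2)_+(B-g_{ij})\in[0,Bn^2].$$

We drop the pair indices. Since $B-g'\ge0$, we have $\Phi'\ge\sum_\sim(1-r'^2)(B-g')$. By (2),
$$\Phi'-\Phi\ge BQ+\sum_\sim(g-g')+\sum_\sim(r'^2g'-r^2g).$$
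The identity $\sum_id_i(|x_i|^2-|x_i'|^2)=V$ gives $\sum_\sim(g-g')=4V-Q/2$.

For the last sum, expand
$$r'^2g'-r^2g=r'^2(|z'|^2-|z|^2)-2(|x_i|^2+|x_j|^2)(r^2-r'^2)+\tfrac12(r^2-r'^2)^2 .$$
We bound the three terms using $\sum_\sim r'^2\le E$ and Cauchy–Schwarz.

- Since $r'\le3$ and $\big||z'|^2-|z|^2\big|\le4\Lambda|s|$, the first term sums to at least $-12\Lambda\sqrt{EQ}$.
- By (1) with $\psi_i=|x_i|^2$, the second sums to at least $-4\Lambda^2Q-8\Lambda\sqrt{EQ}$.
- The third is nonnegative.

Lemma 3 gives $20\Lambda\sqrt{EQ}\le V+Q+6500\Lambda^2Q$. Therefore
$$\Phi'-\Phi\ge3(V+Q)\ge E/22 .$$
Summing over time proves the claim for BMS.

Deleting an isolated site of mass $m$ lowers $\Phi$ by at most $Bm^2$. All deletions in R-BMS together lower it by at most $Bn^2$, so the claim holds there too. ∎

### D.2 Proof of Theorem 4

Fewer than $n$ iterations merge two sites. Consider any other iteration. Each component is then either a single site or has graph diameter $\Delta\ge2$.

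In the second case, two consecutive edges of a shortest path have total length greater than $1$. As in [8], the component contributes at least $\lfloor\Delta/2\rfloor\ge(\Delta+1)/4$ to $E$. In particular, $E\ge1$ at every non-merging iteration before stopping. Lemma 4 now gives
$$T=O(n^2\Lambda^2).\tag{8}$$

To refine this, fix a time and discard the sites that remain isolated forever. Starting from the components, repeatedly unite two groups whose convex hulls are within distance $1$. The final groups evolve independently from then on, since each stays in its own hull.

The quantity "diameter plus one" is subadditive under these unions. Every group therefore has diameter at most $n$, so we may assume $\Lambda\le n$. At a non-merging iteration, every group also has diameter at most $4E+\nu$.

Suppose $\Lambda\ge\max\{4\nu,2\}$. By Lemma 4, one of the first $O(n^2\Lambda)$ iterations is non-merging and has $E\le\Lambda/16$. At that time, every group has diameter at most $\Lambda/2$.

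Apply the same argument to the groups, which run in parallel. The successive halvings take $O(n^2\Lambda)$ iterations in total. They end with diameter at most $\min\{\Lambda,\max\{4\nu,2\}\}$, and (8) bounds the remaining time.

R-BMS has no isolated sites after its deletion step, so the same proof applies with $\nu=0$. ∎

### D.3 Proof of Theorem 5

Constants here depend on $\Lambda$, and $n$ is large. We use the standard fact that BMS on the line preserves the order of the points [6]. Put
$$K=\lfloor\Lambda\rfloor+1,\qquad \gamma=\frac1{20(K+3)24^K},\qquad F=n^\gamma .$$
Call an iteration *quiet* if $E\le F$. By Lemma 4, only $O(n^2/F)$ iterations are not quiet.

**(Step 1: few sites.)** Call a point *narrow* if all its neighbors are within $1/4$ of it. Adjacent narrow points have the same neighbors and merge. At a quiet iteration, all but at most $16F$ points are narrow. Afterwards, at most $16F+K$ sites remain.

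After the first quiet iteration, there are therefore only $O(F)$ iterations at which sites merge or a component splits. They divide the rest of the run into $O(F)$ stretches. Fix a stretch and restrict attention to one component with at least two sites. It suffices to show that this component has $O(n^2/F^2)$ quiet iterations in the stretch.

**(Step 2: few energy levels.)** At a quiet iteration, the narrow sites are pairwise non-adjacent, and they include every site of mass above $16F$. So there are at most $K$ sites of mass above $16F$, and the others have total mass $O(F)$.

The number of ordered neighbor pairs has the form $\sum_b(m_b^2+2m_bh_b)+h_0$. Here $b$ ranges over the sites of mass above $16F$, and $h_b=O(F)$ and $h_0=O(F^2)$ are nonnegative integers. Since $\mathcal K$ is this number minus $E$, its values at quiet iterations lie in $O(F^{K+3})$ unit intervals.

Choose $\mu=F^{(K+3)24^j}$, with $0\le j\le K$, so that no site has mass in $(\mu,\mu^{24}]$. Then $\mu^{20}\le n$. Call a site *heavy* if its mass exceeds $\mu^{24}$. The other sites have total mass $O(\mu)$.

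Call a quiet iteration *calm* if $Q\le\mu^{-18}$. By (2), only $O(\mu^{19})$ quiet iterations are not calm.

Group the calm iterations by the values of $\lfloor\mu^3\mathcal K\rfloor$ and $\lfloor4\cdot\text{diameter}\rfloor$. There are $O(\mu^4)$ groups. Let $t_0$ and $t_1$ be the first and last iterations of one group, so that $\sum_{t=t_0}^{t_1}Q(t)\le2\mu^{-3}$. The definition of $Q$ gives the following bounds on $[t_0,t_1]$:
$$|v_i|\le\mu^{-3/2}\ \text{ for all }i,\qquad |v_b|\le\mu^{-24}\ \text{ and }\ |v_u|\le2\mu^{-12}\ \text{ if $b$ is heavy and }u\sim b.\tag{9}$$

**(Step 3: the end sites are heavy.)** Let $u<w$ be the two leftmost sites. They do not merge, so $w$ has a neighbor beyond $x_u+1$.

Suppose $u$ is not heavy, and consider a calm iteration. A heavy neighbor of $u$ would be narrow and would have the same neighbors as $u$, causing a merge. Hence $d_u=O(\mu)$, and $x_w-x_u\le d_uv_u=O(\mu^{-8})$.

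A heavy neighbor of $w$ would then also be adjacent to $u$, so $d_w=O(\mu)$. This gives $v_w\ge1/d_w-O(\mu^{-8})$, contradicting $|v_w|\le\mu^{-9}$. The rightmost site is handled in the same way.

**(Step 4: distances between heavy sites.)** Let $b<b'$ be consecutive heavy sites, let $\lambda(t)$ be their distance, and put $\delta=\mu^{-5}$. We claim that $\lambda(t_1)-\lambda(t_0)$ is within $6\delta$ of an integer.

This is clear if both values are within $3\delta$ of integers. Otherwise, choose $s\in\{t_0,t_1\}$ with $\lambda(s)$ more than $3\delta$ from every integer. Let $J\subseteq[t_0,t_1]$ be the maximal interval containing $s$ on which $|\lambda-\lambda(s)|\le2\delta$. We show that $J=[t_0,t_1]$.

At time $s$, the sites $b$ and $b'$ are narrow and non-adjacent, so they have no common neighbor. Call a site between them a *hook* if it is adjacent to one of them at time $s$, and *inner* otherwise.

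Suppose the graph on the sites from $b$ to $b'$ is the same at time $t$ as at time $s$. A hook $u$ of $b$ then satisfies $x_u'\le x_b+O(\mu)/m_b$. By (9), it lies within $O(\mu^{-12})$ of $b$, both at time $t$ and at adjacent times in $J$. The same holds at $b'$.

*This graph is constant on $J$.* Consider its first change on either side of $s$. Label the two consecutive times $t^+$ and $t^-$ so that some edge is present at $t^+$ and absent at $t^-$. Call such edges *extra*. By (9), every edge that changes has length $1+o(1)$.

We first show that an inner site $u$ with an extra edge on its left also has one on its right. Suppose it does not. Let $f^\pm$ be the sum of $x_j-x_u$ at time $t^\pm$ over the $O(\mu)$ points adjacent to $u$ at both times. By (9), $f^+-f^-=o(1)$.

At $t^+$, all other neighbors of $u$ lie at least $1/2$ to its left, and there is at least one. The bound $|v_u|\le\mu^{-3/2}$ forces $f^+\ge\frac12-o(1)$. At $t^-$, all other neighbors lie at least $1/2$ to its right, because order is preserved. The same bound forces $f^-\le o(1)$, a contradiction. The argument also applies with left and right exchanged.

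If an inner site has an extra edge reaching past $b$ or $b'$, it also has one to that site. We can therefore follow extra edges in both directions to get a monotone path from $b$ or one of its hooks to $b'$ or one of its hooks.

If this path has $j$ edges, its length is at most $j$ at $t^+$ and greater than $j$ at $t^-$. Thus $\lambda=j+O(\mu^{-12})$ at these times. This is impossible on $J$, so the graph is constant.

*The distance is almost determined by the graph.* There is an inner site, since otherwise $\lambda=1+O(\mu^{-12})$. The first inner site $a$ is adjacent to a hook of $b$ but not to $b$. Hence $x_a-x_b=1+O(\mu^{-12})$ on $J$.

Start a simple random walk on the points from $a$, and stop it when it reaches a hook. It moves among $O(\mu)$ points, so the standard cubic bound on hitting times gives expected duration $O(\mu^3)$. Let $\pi$ be the probability that it ends at a hook of $b'$. Optional stopping gives
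$$x_a-x_b=\pi\lambda+O\big(\mu^{-12}+\mu^3\max_i|v_i|\big).$$
Consequently, $\lambda=1/\pi+O(\mu^{-6})$ at every time in $J$ with $Q\le\mu^{-18}$. This includes the time $s$.

If $J\ne[t_0,t_1]$, then (9) provides at least $\delta\mu^{24}/3$ times in $J$ at which $|\lambda-\lambda(s)|\ge\delta$. Since $\sum Q\le1$, one of them has $Q\le\mu^{-18}$. This contradicts the previous estimate and proves the claim.

**(Step 5: counting.)** By Steps 3 and 4, the decrease in diameter from $t_0$ to $t_1$ is within $6K\delta$ of an integer. It is less than $1/4$ by the choice of groups, so it is $O(\delta)$.

On the other hand, the diameter decreases by at least $n^{-2}$ every two iterations, as in [1]. Indeed, in the notation of Step 3, $x_w(t+1)\ge x_u(t)+1/n$, and so $x_u(t+2)\ge x_u(t)+1/n^2$.

Each group therefore spans $O(\delta n^2)$ iterations. The number of quiet iterations in the stretch is
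$$O(\mu^4\delta n^2+\mu^{19})=O(n^2/\mu)=O(n^2/F^2).$$
Summing over the $O(F)$ stretches gives $T=O(n^{2-\gamma})$. ∎
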